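# Off-Policy Confidence Bounds via Per-State Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bounds for importance sampling depend on the Rényi divergence between two trajectory distributions, which a model-free agent cannot compute. Action-based POIS therefore multiplies the policy divergences along each of the $N$ collected trajectories and uses the average $\widehat d_2$ of these products instead. In this paper, we determine what such products can certify. We first show that the average guarantees an error of order $\sqrt{\widehat d_2/N_H}$, where $N_H=1+H(N^{1/H}-1)$ decreases to $1+\log N$ with the horizon $H$, and that no estimator does better. For Gaussian policies with a common covariance we find the exact exponent of the rate, which falls from $1/2$ to $3/2-\sqrt2$. We then prove that replacing the average with the maximum restores the full sample size $N$, in every environment and at every horizon. Finally, we give an order statistic of the products that is optimal, up to constants, for long horizons.

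## 1 Introduction

Policy search methods can reuse a batch of trajectories by means of *importance sampling* (IS), provided that they know how far from the behavioral policy the estimate can be trusted. Policy Optimization via Importance Sampling (POIS), due to Metelli, Papini, Faccio and Restelli [1], answers with a concentration inequality. For bounded returns, the error is of order $\sqrt{d_2/N}$, where $d_2$ is the exponentiated 2-Rényi divergence between the target and the behavioral distribution. Later work refined both the estimator and the analysis [2, 3], keeping the divergence as the measure of difficulty.

In the action-based setting, however, $d_2$ is an integral over trajectories and depends on the unknown transition model. What the agent can compute is the divergence between the two policies in each state it has visited. Action-based POIS (A-POIS) multiplies these numbers along each trajectory, averages the products over the batch, and inserts the result into the bound [1, Section 5.1]. The same estimate appears in [2, 4]. It is exact when the policy divergence is the same in all states, and unbiased for one-step problems. This leaves a basic question, which to our knowledge has not been studied: *how much confidence do the policy divergences along the sampled trajectories actually provide?*

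In this paper, we answer this question with matching upper and lower bounds. After fixing the notation (Section 2), we analyze the average used by A-POIS (Section 3). A sharp change-of-measure inequality shows that the average does yield a confidence bound, but only if $N$ is replaced by
$$N_H=1+H\big(N^{1/H}-1\big).$$
With $N$ itself, the surrogate objective fails to be a lower confidence bound at every horizon $H\ge2$, even in a fixed scalar linear system with linear Gaussian policies. We then show that the defect lies in the averaging (Section 4). The *largest* product in the batch gives a bound of the original form, with no assumption on the dynamics and even when $d_2=\infty$. No fixed power mean has this property. A refinement of the maximum extracts, up to constants, all the guarantee that the distribution of the products can offer over long horizons. Earlier work is reviewed in Appendix A, and the proofs are in Appendices B and C.

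## 2 Preliminaries

An *instance* consists of a Markov Decision Process with horizon $H$, a behavioral policy $\pi$ and a target policy $\pi'$. The policies induce distributions $Q$ and $P$, respectively, over trajectories $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. The state may include the time and the past, so history-dependent policies and dynamics are covered. We scale the return so that $|R(\tau)|\le1$, and we write $J=\mathbb E_P[R]$. Expectations without a subscript are taken under $Q$.

Our only standing assumption is that, in every state, $\pi'(\cdot|s)\ll\pi(\cdot|s)$ and
$$z(s)=d_2\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big)=\mathbb E_{a\sim\pi(\cdot|s)}\left[\Big(\frac{\pi'(a|s)}{\pi(a|s)}\Big)^2\right]<\infty .$$
Note that $z(s)\ge1$. With $w_t=\pi'(a_t|s_t)/\pi(a_t|s_t)$, the *importance weight* and the *Rényi product* of a trajectory are
$$W=\prod_{t=1}^H w_t,\qquad Z=\prod_{t=1}^H z(s_t).$$
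Given $N$ independent trajectories from $Q$, indexed by $i$, the IS estimator, the divergence estimate and the A-POIS surrogate are
$$\widehat J=\frac1N\sum_{i=1}^N W_iR_i,\qquad \widehat d_2=\frac1N\sum_{i=1}^N Z_i,\qquad \mathcal L_\lambda=\widehat J-\lambda\sqrt{\widehat d_2/N}.$$
By [1, Theorem 4.1], if $\widehat d_2$ were replaced by $d_2=\mathbb E[W^2]$ and $\lambda=\sqrt{(1-\delta)/\delta}$, we would have $J\ge\mathcal L_\lambda$ with probability at least $1-\delta$.

The estimate $\widehat d_2$ converges to $\overline d_2=\mathbb E[Z]$, which in general differs from $d_2$. Indeed, conditioning one step at a time gives
$$\mathbb E[W^2/Z]=1, \tag{1}$$
and $d_2$ is the expectation of $Z$ under a third policy, proportional to $\pi'^2/\pi$.

The *minimax risk* of a class $\mathcal C$ of instances is $\mathcal R_N(\mathcal C)=\inf_{\widetilde J}\sup_{\mathcal C}\mathbb E|\widetilde J-J|$. The estimator $\widetilde J$ observes the trajectories with their rewards, and it may know everything about the instance except the reward function.

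## 3 Evaluation via the Average Rényi Product

Bounds in terms of $d_2$ rest on the Cauchy–Schwarz inequality $(\mathbb E_P[g])^2/\mathbb E[g^2]\le d_2$. We start with its counterpart for $\overline d_2$. Let $\Psi_H(x)=1+H(x^{1/H}-1)$, so that $N_H=\Psi_H(N)$.

**Lemma 3.1.** *Let $g$ be a function of the trajectory with $0\le g\le1$. If the initial state is deterministic and $\mathbb E[g^2]>0$, then*
$$(\mathbb E_P[g])^2\;\Psi_H\big(1/\mathbb E[g^2]\big)\le\overline d_2, \tag{2}$$
*and equality is attained for every $H$ and every value of $\mathbb E[g^2]$ in $(0,1)$. For any initial distribution and any $N\ge1$,*
$$(\mathbb E_P[g])^2\le\frac{\overline d_2}{N_H}\big(1+N\,\mathbb E[g^2]\big). \tag{3}$$

For $H=1$, inequality (2) is Cauchy–Schwarz. For longer horizons it is much weaker, and no choice of estimator avoids the loss.

**Theorem 3.1.** *Let $N\ge2$, $H\ge1$, $d\ge4$, and let $\mathcal C_{H,d}$ be the class of instances with horizon $H$ and $\overline d_2\le d$. Then*
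$$\frac18\min\Big\{1,\sqrt{d/N_H}\Big\}\le\mathcal R_N(\mathcal C_{H,d})\le\min\Big\{1,\sqrt{8d/N_H}\Big\}.$$
*The IS estimator achieves the bound $\sqrt{8d/N_H}$. The lower bound already holds with $H+1$ states, two actions and deterministic transitions.*

Thus $N_H$ acts as the sample size. We have $N_1=N$, $N_2=2\sqrt N-1$, and $N_H\downarrow1+\log N$. The linear-policy experiments of [1] use $N=100$ and $H=500$, for which $N_H\approx5.6$. If the horizon is unrestricted, a small error $\epsilon$ requires $\exp(\Theta(d/\epsilon^2))$ trajectories when $\overline d_2\le d$, whereas $d/\epsilon^2$ suffice when $d_2\le d$.

### 3.1 Concentration Inequality

The agent observes $\widehat d_2$, which may be far smaller than $\overline d_2$. This causes no further loss in $N$ or $H$, even if $\overline d_2=\infty$.

**Theorem 3.2.** *For every instance, $N\ge1$ and $0<\delta\le1$, with probability at least $1-\delta$,*
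$$|\widehat J-J|\le\frac{16\sqrt{\log(3/\delta)}}{\delta}\,\sqrt{\frac{\widehat d_2}{N_H}}. \tag{4}$$
*Conversely, for all $N$, $H$ and $0<\eta<1/2$, there is an instance in which $\widehat J-J\ge\frac\eta2\sqrt{\widehat d_2/N_H}$ with probability at least $1-2\eta$.*

For $H\ge2$ we have $N_H/N\to0$. Hence, whatever the value of $\lambda$, the worst-case probability that $\mathcal L_\lambda>J$ tends to one as the batch grows.

### 3.2 Gaussian Policies

The lower bounds above use discrete actions, while A-POIS is usually run with Gaussian policies. We call an instance *Gaussian* if, in each state, the two policies are Gaussian with the same covariance. Let $\varphi_H$ be the unique solution in $(0,\pi/(H+2))$ of $\sin((H+1)\varphi)=\sqrt2\,\sin((H+2)\varphi)$, and set
$$\xi_H=\tfrac32-\sqrt2\cos\varphi_H .$$
Then $\xi_1=1/2$, $\xi_2\approx0.33$, and $\xi_H\to3/2-\sqrt2\approx0.086$.

**Theorem 3.3.** *Every Gaussian instance satisfies*
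$$\mathbb E\big[W^{1/(1-\xi_H)}\big]\le\overline d_2,\qquad \mathbb E|\widehat J-J|\le2\,\overline d_2^{\,1-\xi_H}N^{-\xi_H},$$
*and (4) holds with $\widehat d_2^{\,1-\xi_H}N^{-\xi_H}$ in place of $\sqrt{\widehat d_2/N_H}$. For fixed $H$ and $d>1$, the minimax risk of the Gaussian instances in $\mathcal C_{H,d}$ is $N^{-\xi_H+o(1)}$.*

The worst case is approached by the scalar linear system
$$s_1\sim\mathcal N(0,1),\qquad s_{t+1}=a_t,\qquad \pi(\cdot|s)=\mathcal N(0,1),\qquad \pi'(\cdot|s)=\mathcal N(\theta s,1). \tag{5}$$
Let $\mu_\theta$ be the minimum of $x_0^2+\sum_{t=1}^H(x_t-\theta x_{t-1})^2$ on the unit sphere of $\mathbb R^{H+1}$. We show in Appendix C that $\mu_\theta\to\xi_H$ as $\theta\uparrow1/\sqrt2$. In this system the limiting failure probability of the surrogate can be computed.

**Proposition 3.1.** *In system (5), let $R\equiv-1$, $0<\theta<1/\sqrt2$ and $\mu_\theta<1/2$. Then $\overline d_2=(1-2\theta^2)^{-H/2}$, $d_2=\infty$, and for every $\lambda\ge0$,*
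$$\lim_{N\to\infty}\Pr(\mathcal L_\lambda>J)=1-\mu_\theta .$$

For example, take $H=2$ and $\theta=2/3$. The estimate $\widehat d_2$ converges to $9$, and the surrogate exceeds the true performance with limiting probability about $0.65$, regardless of the nominal confidence level.

## 4 Evaluation via the Largest Rényi Products

### 4.1 The Maximum

In the hard instances of Section 3, the target policy moves toward states that the behavioral policy rarely visits and in which the two policies differ greatly. The few trajectories that reach such states have large Rényi products, but averaging divides this evidence by $N$. This suggests using $Z_{\max}=\max_iZ_i$.

**Theorem 4.1.** *For every instance and every $N\ge1$,*
$$\mathbb E\left[\frac{(\widehat J-J)^2}{Z_{\max}}\right]\le\frac4N .$$
*In particular, with probability at least $1-\delta$,*
$$|\widehat J-J|\le2\sqrt{\frac{Z_{\max}}{\delta N}}. \tag{6}$$

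Up to the factor 2, this is the Chebyshev bound with the unknown $d_2$ replaced by an observed quantity. No factor depending on $H$ appears, and $W$ need not have a finite variance. The statistic $Z_{\max}$ never exceeds the deterministic bound $(\sup_sz(s))^H$ of [1], which is infinite in system (5). It equals $d_2$ when $z$ is constant.

The surrogate $\widehat J-\lambda\sqrt{Z_{\max}/N}$ costs no more to evaluate than that of A-POIS. If a smooth objective is preferred, $Z_{\max}$ can be replaced by its upper bound $(\sum_iZ_i^\kappa)^{1/\kappa}$, which is at most $eZ_{\max}$ for $\kappa=\log N$. A power mean of fixed order is not enough.

**Proposition 4.1.** *Fix $1\le\kappa<\infty$, $\lambda\ge0$ and $0<\eta<1/2$. For all large $N$ there is an instance with $H=2$ in which, with probability at least $1-2\eta$,*
$$\widehat J-\frac{\lambda}{\sqrt N}\Big(\frac1N\sum_{i=1}^N Z_i^\kappa\Big)^{1/(2\kappa)}>J .$$

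### 4.2 An Optimal Order Statistic

A single very large product can make (6) conservative. Let $Z_{(1)}\ge\dots\ge Z_{(N)}$ be the sorted products, let $Z_{(N+1)}=1$, and let $F$ be the distribution function of $Z$ under $Q$. Define
$$Z_\star=\min_{1\le k\le N+1}k\,Z_{(k)}\le Z_{\max},\qquad \rho_N(F)=\inf_{v\ge1}\;v\Big(\frac1N+1-F(v)\Big).$$
In words, the $k-1$ largest products may be ignored at the price of a factor $k$.

**Theorem 4.2.** *(i) For every instance, $\mathbb E|\widehat J-J|\le2\sqrt{\rho_N(F)}$ and $\mathbb E[Z_\star/N]\le\rho_N(F)$. Moreover, for $0<\delta\le1$, with probability at least $1-\delta$,*
$$|\widehat J-J|\le\frac{7\sqrt{\log(4/\delta)}}{\delta}\sqrt{\frac{Z_\star}{N}}. \tag{7}$$

*(ii) Let $N\ge2$, $H\ge1+\log_2N$, and let $F$ be any distribution on $[2,\infty)$. Let $\mathcal C_{H,F}$ be the class of instances with horizon $H$ in which $Z\sim F$. Then*
$$\tfrac1{12}\sqrt{\rho_N(F)}\le\mathcal R_N(\mathcal C_{H,F})\le2\sqrt{\rho_N(F)} .$$
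*Every interval with coverage $1-\delta$ on $\mathcal C_{H,F}$ has, in some instance of the class, half-width at least $\sqrt{\rho_N(F)/8}$ with probability at least $1/4-2\delta$.*

At a fixed level $\delta<1/8$, the interval (7) therefore has the optimal worst-case expected width, up to a constant, for all such $F$ simultaneously. The competing intervals may know $F$ and use all the data. The condition $Z\ge2$ only excludes the nearly on-policy regime.

## 5 Discussion and Conclusions

We have characterized the guarantees that follow from per-state Rényi divergences measured along behavioral trajectories. The average of their products supports a sample size of $N_H$, which is logarithmic in $N$ for long horizons, while the maximum supports the full sample size. The upper bounds do not use the Markov property, so they apply to any sequential importance sampler with normalized one-step weights. They also extend, with larger constants, to the self-normalized estimator, which differs from $\widehat J$ by at most $|\frac1N\sum_iW_i-1|$, the IS error for $R\equiv1$.

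The analysis has limits. Like [1, Theorem 4.1], our bounds concern a target policy chosen independently of the batch. Theorem 3.3 requires a common covariance, and we do not claim that the dependence on $\delta$ is optimal. The lower bounds are worst-case statements, so they do not contradict the empirical success of A-POIS with a tuned $\lambda$, and we report no experiments. Parameter-based POIS, whose divergence is computed exactly, is unaffected. Bounds that hold uniformly over a policy class, and an empirical study of the new surrogate, are natural next steps.

## Index of the Appendix

- Appendix A compares our results with earlier ones and credits the tools we borrow.
- Appendix B proves the results for general policies.
- Appendix C proves the results for Gaussian policies.

## A Related Works

The closest works are [1, 2]. The estimate $\widehat d_2$ is introduced in [1] and discussed further in [2, Remark 6], and we claim no novelty for the observation that it is biased. The guarantees of [1–3], like those of [5], are stated in terms of the true divergence or a deterministic upper bound on it. We are not aware of an earlier confidence bound or minimax rate in terms of the sampled Rényi products.

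A different approach builds confidence bounds from the realized weights [8, 9]. Such bounds can be tighter than ours on a given instance, although by Theorem 4.2 no valid interval improves on (7) by more than a constant throughout $\mathcal C_{H,F}$. Chatterjee and Diaconis [6] show that the empirical variance is an unreliable convergence diagnostic. They propose the largest normalized weight instead, and note that it can also fail. Our maximum is taken over products of conditional second moments, and it is valid for every instance. Lemma B.1 is a form of the usual splitting of the weights into a bounded part and a remainder [6, 7], and Lemma B.2 is Le Cam's two-point argument.

Adaptive products of Rényi divergences also arise in differential privacy. Identity (1) and the second-moment bound in Lemma B.3 are the Rényi filter of Feldman and Zrnic [10, Theorem 3.1]. Their budget is fixed in advance, whereas in Theorem 4.1 it is read from the same batch that produces the estimate. Thudi et al. [11] bound the divergence of a composition through repeated use of Hölder's inequality, as we do in Appendix C. Their bound needs per-step divergences of growing order, averaged under what is here the target distribution. Finally, the limit $3/2-\sqrt2$ corresponds to the Novikov-type moment criterion for continuous stochastic exponentials [12]. Theorem 3.3 gives the sharp exponent at each finite horizon and its statistical consequences.

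## B Proofs and Derivations

### B.1 Auxiliary Results

Let
$$\omega=\sup\big\{\mathbb E_P[g]:\ 0\le g\le1,\ \mathbb E[g^2]\le1/N\big\}.$$

**Lemma B.1.** *$\mathbb E|\widehat J-J|\le2\omega$. Hence $|\widehat J-J|\le4\omega/\delta$ with probability at least $1-\delta/2$.*

*Proof.* If $Q(W>0)\le1/N$, the choice $g=\mathbf 1\{W>0\}$ gives $\omega=1$, and the claim follows from $\mathbb E|\widehat J|\le1$. Otherwise, by continuity, there is $x>0$ such that $g=\min\{W/x,1\}$ satisfies $\mathbb E[g^2]=1/N$. Write $W=xg+(W-x)_+$. The sample mean of $xgR$ has standard deviation at most $x/N$. The sample mean of $(W-x)_+R$ has mean absolute deviation at most $2\mathbb E(W-x)_+$. Since $\mathbb E_P[g]=\mathbb E[Wg]=x/N+\mathbb E(W-x)_+$, the total is at most $2\omega$. The second claim is Markov's inequality. ∎

**Lemma B.2.** *Let $N\ge2$ and $Q(A)\le1/N$. Consider two instances that differ only in paying a single reward, $+1$ or $-1$ respectively, on the event $A$, all other rewards being zero. Every estimator has risk at least $P(A)/4$ in one of them. Every interval with coverage $1-\delta$ in both has half-width at least $P(A)$ with probability at least $1/4-2\delta$.*

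*Proof.* With probability at least $(1-1/N)^N\ge1/4$ no trajectory falls in $A$, and then the data are identical in the two instances. The two values of $J$ are $\pm P(A)$, so on this event the two errors sum to at least $2P(A)$. On the same event the interval contains both values, except with probability at most $2\delta$. ∎

For $v\ge1$, define the *switched policy* that plays $\pi'$ at step $t$ if $\prod_{j\le t}z(s_j)\le v$, and plays $\pi$ otherwise. This product is known before $a_t$ is drawn, so the policy is well defined. Let $P_v$, $W^v$ and $Z^v$ be its trajectory distribution, weight and Rényi product.

**Lemma B.3.** *We have $Z^v\le\min\{Z,v\}$, $\mathbb E[(W^v)^2]\le v$, and*
$$P(Z>v)^2\le v\,Q(Z>v). \tag{8}$$
*If $0\le g\le1$ and $g_v=\max\{g,\mathbf 1\{Z>v\}\}$, then*
$$\mathbb E_P[g]\le\mathbb E_{P_v}[g_v],\qquad \mathbb E[g_v^2]\le\mathbb E[g^2]+Q(Z>v). \tag{9}$$

*Proof.* The partial products are nondecreasing, and $Z^v$ is the last of them not exceeding $v$. Identity (1) for the switched policy then gives $\mathbb E[(W^v)^2]\le v$. On $\{Z\le v\}$ we have $W^v=W$. So $P_v$ and $P$ coincide on this event and give equal mass to its complement. This yields $\mathbb E_P[g_v]=\mathbb E_{P_v}[g_v]$, and (9) follows. Inequality (8) is Cauchy–Schwarz applied to $P(Z>v)=\mathbb E[W^v\mathbf 1\{Z>v\}]$. ∎

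**The chain.** Our discrete lower bounds use one family of instances, with parameters $0<b<1$, $b\le p\le1$, $K>1$ and an integer $L\ge0$. The states are $0,1,\dots,L$, together with an absorbing state in which the policies agree. The initial state is $0$. The action *go* leads to the next state, or from $L$ to the absorbing state. The action *quit* leads to the absorbing state. The probability of *go* is:

- in state $0$, $b$ under $\pi$ and $p$ under $\pi'$;
- in states $1,\dots,L$, $1/K$ under $\pi$ and $1$ under $\pi'$.

Let $A$ be the event that *go* is played in state $L$, and let $M$ be the number of visited states among $1,\dots,L$. Then $Z=z(0)K^M$, and $Q(M\ge j)=bK^{1-j}$ for $1\le j\le L$. Using $0\le p-b\le p(1-b)$, we get
$$\begin{gathered}P(A)=p,\qquad Q(A)=bK^{-L},\qquad z(0)=1+\frac{(p-b)^2}{b(1-b)}\le1+\frac{p^2}b,\\ \mathbb E[K^M]=1+\sum_{j=1}^L(K^j-K^{j-1})\,Q(M\ge j)=1+bL(K-1).\end{gathered} \tag{10}$$

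### B.2 Proof of Lemma 3.1

Let $\ell_h(x)=h(x^{1/h}-1)$. The inequality of arithmetic and geometric means gives
$$(x-1)+\ell_h(y)\ge\ell_{h+1}(xy)\qquad(x,y\ge0). \tag{11}$$
Taking $x=1$ shows that $\ell_h\ge\ell_{h+1}$.

Fix a history ending in a state $s$, with $h$ actions still to be played. Conditionally on this history, let $p=\mathbb E_P[g]\le1$, let $q=\mathbb E[g^2]$, and let $m\ge1$ be the expected product of the $h$ remaining factors of $Z$, including $z=z(s)$. By absolute continuity, $q=0$ implies $p=0$. We prove by induction on $h\ge1$ that
$$m\ge1+p^2\,\ell_h(p^2/q), \tag{12}$$
where the last term is read as zero when $p=0$. We may assume $p>0$.

For $h=1$, Cauchy–Schwarz gives $m=z\ge\max\{1,p^2/q\}\ge(1-p^2)+p^2\cdot p^2/q$, which is (12).

Suppose that (12) holds for $h$, and consider a history with $h+1$ actions left. Let $w$ be the next one-step weight, let $p',q',m'$ be the quantities after the next transition, and put $b=\mathbb E[p'^2]$. Then
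$$p=\mathbb E[wp'],\qquad q=\mathbb E[q'],\qquad m=z\,\mathbb E[m'],\qquad p^2\le zb .$$
The function $(x,q)\mapsto x\,\ell_h(x/q)$ is jointly convex, being the perspective of the convex function $t\mapsto t\,\ell_h(t)$. By the inductive hypothesis and Jensen's inequality,
$$m\ge\max\{1,p^2/b\}\,\mathbb E[m'],\qquad \mathbb E[m']\ge1+b\,\ell_h(b/q). \tag{13}$$
We distinguish three cases.

- If $p^2\le q$, then (12) for $h+1$ follows from $m\ge1$.
- If $q<p^2\le b$, then $m\ge1+b\,\ell_h(b/q)\ge1+p^2\ell_h(p^2/q)\ge1+p^2\ell_{h+1}(p^2/q)$.
- If $p^2>b$, then (13), $p\le1$ and (11) give
$$m\ge\frac{p^2}b+p^2\ell_h(b/q)\ge1+p^2\Big[\Big(\frac{p^2}b-1\Big)+\ell_h(b/q)\Big]\ge1+p^2\ell_{h+1}(p^2/q).$$

This proves (12). For $H\ge2$, we apply (13) and (11) at the initial state:
$$m\ge p^2\big(1/b+\ell_{H-1}(b/q)\big)\ge p^2\big(1+\ell_H(1/q)\big),$$
which is (2). For $H=1$, (2) is Cauchy–Schwarz. Equality holds in the chain with $b=1/K$, $p=1$, $L=H-1$ and $g=\mathbf 1_A$. There $z(0)=K$, $\mathbb E[g^2]=K^{-H}$ and $\overline d_2=1+H(K-1)$.

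To prove (3), note that on $[1,\infty)$ the function $\Psi_H$ is increasing and $\Psi_H(x)/x$ is nonincreasing, because $x\Psi_H'(x)=x^{1/H}\le\Psi_H(x)$. Hence $\Psi_H(1/q)\ge N_H/\max\{1,Nq\}$. Conditionally on the initial state, (2) gives $p\le\sqrt{m(1+Nq)/N_H}$. We average over the initial state and apply Cauchy–Schwarz. ∎

### B.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* By (3), $\omega^2\le2d/N_H$, so Lemma B.1 gives the bound $\sqrt{8d/N_H}$. The constant estimator $0$ has risk at most $1$.

For the lower bound, take the chain with
$$L=H-1,\qquad K=N^{1/H},\qquad b=1/N_H,\qquad p^2=\min\{1,d/(4N_H)\}.$$
Since $d\ge4$, we have $p\ge p^2\ge b$. Since $N_H\ge K$, we have $Q(A)\le K^{-H}=1/N$. By (10), $z(0)\le1+d/4$ and $\mathbb E[K^M]\le2$, so $\overline d_2\le2+d/2\le d$. Lemma B.2 bounds the risk from below by $p/4$. ∎

*Proof of Theorem 3.2.* Let $k=8\log(2/\delta)$ and $m(v)=\mathbb E[\min\{Z,v\}]$. We claim that some deterministic $v\ge1$ satisfies
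$$Q(Z>v)\le k/N,\qquad \Pr\big(m(v)\le2\widehat d_2\big)\ge1-\delta/2. \tag{14}$$
If $N\le k$, take $v=1$. Otherwise, observe that $m(v)/v$ is continuous, equals $1$ at $v=1$, and tends to $0$ because $Z$ is finite. Choose $v$ with $m(v)/v=k/N$. The first claim is then Markov's inequality. The variables $\min\{Z_i,v\}/v$ lie in $[0,1]$ and their sum has mean $k$. By the Chernoff bound, the sum is below $k/2$ with probability at most $e^{-k/8}=\delta/2$. This proves the second claim.

We now apply (3) to the switched policy and use (9), obtaining $\omega^2\le m(v)(k+2)/N_H$. By Lemma B.1 and (14), with probability at least $1-\delta$,
$$|\widehat J-J|\le\frac4\delta\sqrt{\frac{2(k+2)\,\widehat d_2}{N_H}} .$$
Since $2(k+2)\le16\log(3/\delta)$, this is (4).

For the converse, take the chain of the previous proof with $d=4$, with $N/\eta$ in place of $N$, and with $R=-\mathbf 1_A$. Then $Q(A)\le\eta/N$, $\overline d_2\le4$, and $p^2=1/\Psi_H(N/\eta)\ge\eta/N_H$. With probability at least $1-2\eta$, no trajectory falls in $A$ and $\widehat d_2\le4/\eta$. On this event,
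$$\widehat J-J=p\ge\sqrt{\eta/N_H}\ge\frac\eta2\sqrt{\widehat d_2/N_H}. \qquad∎$$

### B.4 Proofs of Theorem 4.1 and Proposition 4.1

*Proof of Theorem 4.1.* Let $X=WR-J$. We expand $(\sum_iX_i)^2/Z_{\max}$ and bound the diagonal and the cross terms separately.

*Diagonal terms.* By symmetry we may assume $J\ge0$. Since $Z\ge1$ and $|R|\le1$, we have $-R/Z\le(1-R)/2$. Using (1),
$$\mathbb E\Big[\frac{X_1^2}{Z_{\max}}\Big]\le\mathbb E\Big[\frac{W^2R^2}Z\Big]-2J\,\mathbb E_P\Big[\frac RZ\Big]+J^2\,\mathbb E\Big[\frac1Z\Big]\le1+J(1-J)+J^2\le2 .$$
This settles the case $N=1$, so let $N\ge2$.

*Cross terms.* Let $c(u)=\mathbb E[X\mathbf 1\{Z\le u\}]$ and $h(u)=P(Z>u)$. From $1/Z_{\max}=\int_1^\infty\mathbf 1\{Z_{\max}\le u\}\,u^{-2}\,\mathrm du$ and independence,
$$\mathbb E\Big[\frac{X_1X_2}{Z_{\max}}\Big]=\int_1^\infty c(u)^2F(u)^{N-2}\,\frac{\mathrm du}{u^2}.$$
Fubini's theorem applies because $\mathbb E|X_1X_2|\le4$. Omitting the argument $u$,
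$$c=(1-F)\,\mathbb E_P[R\,\mathbf 1\{Z\le u\}]-F\,\mathbb E_P[R\,\mathbf 1\{Z>u\}].$$
Thus $|c|\le(1-F)+Fh$ and, by convexity of the square, $c^2\le(1-F)+Fh^2$.

The term $1-F$ contributes at most $1/(N-1)$ to the integral, because $(N-1)(1-F)F^{N-2}$ is a binomial probability.

For the term $Fh^2$, put $y(u)=h(u)^2/u\in[0,1]$. By (8), $F\le1-y$, so the contribution is at most $\int_1^\infty y(1-y)^{N-1}\,\mathrm du/u$. Since $h$ is nonincreasing, $y$ is nonincreasing and $y'\le-y/u$ almost everywhere. Hence $(1-y)^N$ is nondecreasing, takes values in $[0,1]$, and has derivative at least $Ny(1-y)^{N-1}/u$ almost everywhere. The integral of the derivative of a nondecreasing function is at most its total increase, so the contribution is at most $1/N$.

Altogether,
$$\mathbb E\Big[\frac{(\sum_iX_i)^2}{Z_{\max}}\Big]\le2N+N(N-1)\Big(\frac1{N-1}+\frac1N\Big)\le4N .$$
Dividing by $N^2$ proves the first claim, and Markov's inequality gives (6). ∎

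*Proof of Proposition 4.1.* Take the chain with $L=1$, $K=(N/\eta)^{1/(\kappa+1)}$, $b=K^{-\kappa}$, $p=\sqrt b$ and $R=-\mathbf 1_A$. Then $Q(A)=\eta/N$ and $\mathbb E[Z^\kappa]\le2^\kappa(1+bK^\kappa)=2^{\kappa+1}$. By Jensen's inequality, the power mean $(\frac1N\sum_iZ_i^\kappa)^{1/\kappa}$ has expectation at most $4$. With probability at least $1-2\eta$, it is at most $4/\eta$ and no trajectory falls in $A$. On this event, $\widehat J-J=(\eta/N)^{\kappa/(2\kappa+2)}$, which exceeds $2\lambda/\sqrt{\eta N}$ for large $N$. ∎

### B.5 Proof of Theorem 4.2

Write $\rho=\rho_N(F)$ and $\overline F=1-F$.

*(i)* By Lemma B.3 and Cauchy–Schwarz, $\omega^2\le v(1/N+\overline F(v))$ for every $v\ge1$. Thus $\omega^2\le\rho$, and Lemma B.1 gives the first claim.

For any $v\ge1$, the index $k=1+\#\{i:Z_i>v\}$ satisfies $Z_{(k)}\le v$. Hence $\mathbb E[Z_\star]\le v(1+N\overline F(v))$, which gives the second claim.

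For (7), let $c=2\log(4/\delta)$ and $t_k=ck/N$. The event $\overline F(Z_{(k)})>t_k$ is impossible if $t_k\ge1$. Otherwise, it implies that at most $k-1$ samples satisfy $\overline F(Z_i)\le t_k$. Each sample does so with probability at least $t_k$. If $B$ is binomial with parameters $N$ and $t_k$, then
$$\Pr\big(\overline F(Z_{(k)})>t_k\big)\le\Pr(B\le k-1)\le2^{k-1}\,\mathbb E[2^{-B}]\le2^{k-1}(\delta/4)^k .$$
These probabilities sum to at most $\delta/2$. Outside the union of these events, choosing $v=Z_{(k)}$ in the definition of $\rho$ gives $\rho\le(1+c)\,kZ_{(k)}/N$ for all $k$. Hence $\omega^2\le3\log(4/\delta)\,Z_\star/N$. Lemma B.1 and $4\sqrt3<7$ give (7).

*(ii)* The upper bound follows from (i). For the lower bound, note that $1/N\le\rho\le3/2$, and take the chain with
$$K=2,\qquad b=\rho/8,\qquad p=\sqrt b,\qquad L=\max\{0,\lfloor\log_2(N\rho/4)\rfloor\}.$$
Since $2^L>N\rho/8$, we have $Q(A)<1/N$. Since $2^{L+1}\le\max\{2,N\rho/2\}\le N$, we have $L+2\le H$. So the last step of the episode is not used by the chain.

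By (10), the Rényi product $Z'$ of the chain satisfies $Z'\le2^{M+1}$. We check that $Q(Z'>v)\le\overline F(v)$ for all $v$. The right side is $1$ for $v<2$, and the left side is $0$ for $v\ge2^{L+1}$. If $2^j\le v<2^{j+1}$ with $1\le j\le L$, then $v\le N\rho/2$, and
$$Q(Z'>v)\le Q(M\ge j)=b\,2^{1-j}\le\frac{\rho}{2v}\le\frac\rho v-\frac1N\le\overline F(v).$$

This stochastic domination provides a coupling of $Z'$ with a variable $\zeta\sim F$ such that $\zeta\ge Z'$. Let the absorbing state record the time and $Z'$. Before the last action, the environment draws $\zeta$ from its conditional distribution given $Z'$. It then moves to a state in which $\pi$ plays *go* with probability $Z'/\zeta$ and $\pi'$ plays *go* surely. This state has $z=\zeta/Z'$, so the full Rényi product is $\zeta\sim F$. The values $P(A)=\sqrt{\rho/8}$ and $Q(A)$ are unchanged. Both claims follow from Lemma B.2, since $4\sqrt8<12$. ∎

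## C Analysis of Gaussian Policies

Since $x\cot x$ decreases on $(0,\pi)$, the ratio $\sin((H+2)\varphi)/\sin((H+1)\varphi)$ decreases strictly from $(H+2)/(H+1)$ to $0$ on $(0,\pi/(H+2))$. Hence $\varphi=\varphi_H$ is well defined. Moreover, $\varphi_1=\pi/4$ and $\varphi_H<\pi/4$ for $H\ge2$, so $\xi=\xi_H\in(0,1/2]$.

### C.1 Upper Bounds in Theorem 3.3

For Gaussians with a common covariance, the one-step weight satisfies
$$\mathbb E[w^a\,|\,s]=z(s)^{a(a-1)/2}\qquad(a\ge1). \tag{15}$$
Let $\alpha=1/(1-\xi)$ and $r_j=\sin(j\varphi)/\sin((j+1)\varphi)$ for $0\le j\le H+1$. Then $r_0=0$ and $r_{H+1}=\sqrt2$. The sequence is strictly increasing, because $\sin^2((j+1)\varphi)-\sin(j\varphi)\sin((j+2)\varphi)=\sin^2\varphi>0$. It also satisfies
$$r_{j-1}+\frac1{r_j}=2\cos\varphi=\sqrt2\Big(\frac1\alpha+\frac12\Big)\qquad(1\le j\le H+1).$$
In particular, $r_H=\sqrt2/\alpha$. Setting $\beta_h=1-\alpha r_{H-h}/\sqrt2$, we obtain
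$$0=\beta_0<\beta_1<\dots<\beta_H=1,\qquad \beta_{h+1}=\frac\alpha2\Big(\frac\alpha{1-\beta_h}-1\Big).$$

Given a history with $h$ actions left, let $m$ be as in Appendix B.2, and let $V$ be the conditional $\alpha$-th moment of the product of the remaining weights. We claim that $V\le m^{\beta_h}$. For $h=0$ both sides equal $1$. If the claim holds for some $h<H$, then Hölder's inequality and (15) give, with $h+1$ actions left,
$$V\le\mathbb E\big[w^\alpha m'^{\,\beta_h}\big]\le\mathbb E\big[w^{\alpha/(1-\beta_h)}\big]^{1-\beta_h}\,\mathbb E[m']^{\beta_h}=z^{\beta_{h+1}}\,\mathbb E[m']^{\beta_h}\le m^{\beta_{h+1}} .$$
The last step uses $\mathbb E[m']\ge1$. Taking $h=H$ and averaging over the initial state gives $\mathbb E[W^\alpha]\le\overline d_2$.

For $0\le g\le1$, Hölder's inequality and $1/\xi\ge2$ now give
$$\mathbb E_P[g]\le\overline d_2^{\,1-\xi}\,\mathbb E[g^2]^\xi .$$
The bound on $\mathbb E|\widehat J-J|$ follows from Lemma B.1.

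The switched policy also forms a Gaussian instance with $\pi$. With $k$ and $v$ as in (14), inequality (9) therefore gives $\omega\le m(v)^{1-\xi}((k+1)/N)^\xi$. The empirical bound follows from Lemma B.1 and (14), because
$$2^{1-\xi}(k+1)^\xi\le\sqrt{2(k+1)}\le4\sqrt{\log(3/\delta)}. \qquad∎$$

### C.2 Lower Bound in Theorem 3.3

In system (5), let $x=(x_0,\dots,x_H)=(s_1,a_1,\dots,a_H)$. Under $Q$ this vector is standard Gaussian. Since $z(s)=e^{\theta^2s^2}$, we have $\overline d_2=(1-2\theta^2)^{-H/2}$ for $0<\theta<1/\sqrt2$. Under $P$ the vector is centered Gaussian with precision matrix $\Lambda$, where
$$x^\top\Lambda x=x_0^2+\sum_{t=1}^H(x_t-\theta x_{t-1})^2 .$$
The matrix $\Lambda$ is positive definite and tridiagonal, with diagonal $(1+\theta^2,\dots,1+\theta^2,1)$ and off-diagonal entries $-\theta$. By the Perron–Frobenius theorem, its smallest eigenvalue $\mu_\theta$ is simple and is the only one with a positive eigenvector.

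At $\theta=1/\sqrt2$, consider $e_t=\sin((t+1)\varphi)$. It is positive for $0\le t\le H$, and it satisfies $e_{-1}=0$ and $e_{H+1}=\theta e_H$. So $(e_0,\dots,e_H)$ is an eigenvector with eigenvalue $1+\theta^2-2\theta\cos\varphi=\xi$. By continuity, $\mu_\theta\to\xi$ as $\theta\uparrow1/\sqrt2$.

Fix $0<\theta<1/\sqrt2$, and let $Y$ be the coordinate of $x$ along a unit eigenvector for $\mu_\theta$. It has variance $1$ under $Q$ and $1/\mu_\theta$ under $P$. The event $A=\{Y>\sqrt{2\log N}\}$ then satisfies
$$Q(A)\le1/N,\qquad P(A)=N^{-\mu_\theta+o(1)} .$$
After adding the history to the state, $\pm\mathbf 1_A$ is a reward paid at the last step.

To enforce $\overline d_2\le d$, start in this system with a small probability independent of $N$, and otherwise in an absorbing state where the policies agree. This multiplies $P(A)$ and $Q(A)$ by that probability. Lemma B.2 gives the lower bound $N^{-\mu_\theta+o(1)}$, and we let $\theta\uparrow1/\sqrt2$. ∎

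### C.3 Proof of Proposition 3.1

We use two classical facts, for an index $1<a<2$.

1. If $U,V>0$ are independent, the tail of $U$ is regularly varying with index $-a$, and $\mathbb E[V^{a'}]<\infty$ for some $a'>a$, then $\Pr(UV>t)\sim\mathbb E[V^a]\Pr(U>t)$. This is Breiman's lemma [13].
2. If $W_i\ge0$ are i.i.d. with a regularly varying tail of index $-a$, then $\sum_{i\le N}(W_i-\mathbb E[W_i])/b_N$ converges in distribution, for some $b_N=N^{1/a+o(1)}$, to a centered spectrally positive $a$-stable variable $S$ [14, Section XVII.5]. This variable has a density, and $\Pr(S<0)=1/a$ [15, Section VIII.1].

The value of $\overline d_2$ was computed in Appendix C.2. Let $a=1/(1-\mu_\theta)\in(1,2)$. Diagonalizing $\Lambda$ gives
$$W=\exp\big(\tfrac12x^\top(I-\Lambda)x\big)=UV,\qquad U=e^{Y^2/(2a)},$$
where $V$ collects the other eigendirections and is independent of $U$ under $Q$. Since $\mu_\theta$ is simple, $V$ has a finite moment of some order greater than $a$. Moreover, $Q(U>t)$ is asymptotic to a constant times $t^{-a}/\sqrt{\log t}$. By the first fact, the tail of $W$ is regularly varying with index $-a$, and in particular $d_2=\infty$.

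For $R\equiv-1$, the event $\mathcal L_\lambda>J$ is
$$\frac1{b_N}\sum_{i=1}^N(W_i-1)<-\frac{\lambda\sqrt{N\widehat d_2}}{b_N}.$$
The right side tends to $0$ almost surely, because $\widehat d_2\to\overline d_2<\infty$ and $1/a>1/2$. By the second fact, the probability of the event tends to $\Pr(S<0)=1-\mu_\theta$. ∎
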